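\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Rt}{\tilde R}
\newcommand{\Mopt}{M^{\mathrm{OPT}}}
\newcommand{\Mhat}{\hat M}
\newcommand{\eps}{\varepsilon}
\newcommand{\GO}{\textnormal{\textsc{GreedyOPT}}}
\newcommand{\AX}{\textnormal{\textsc{GreedyADD-EXCHANGE}}}

\title{Greedy Assortment Optimization Under the\\
Multinomial Logit Model: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \GO\ algorithm of Farias, Jagabathula and Shah looks for a
revenue-maximizing assortment of at most $C$ products by greedy additions and
exchanges, with a cap on how often a product may be exchanged out. Their main
theorem says that, under the multinomial logit (MNL) model, it is optimal given
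exact revenues and nearly optimal given approximate ones. We give a short,
self-contained proof, whose key step involves two products and one affine
function. The proof halves the error bound and shows that a cap of $C+1$ is
enough at every noise level. The comparison with the optimum requires the
initial size $S$ to be at most the size of an optimal assortment. This is
automatic for $S\le 1$, and the original statement is false without it.
\end{abstract}

\section{Introduction}

A seller with $N$ products and room for $C$ of them must decide which ones to
offer. If $R(M)$ is the expected revenue of the assortment $M$, the task is to
solve
\[
  \max_{|M|\le C} R(M).
\]
This \emph{static assortment problem} also underlies single-leg revenue
management with customer choice \citep{TvR}. Under the MNL model it can be solved
in polynomial time from the model parameters \citep{RSS}. \citet{FJS}, henceforth
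FJS, proposed an algorithm, \GO, that needs only a subroutine for estimating
revenues. They analyzed it under the MNL model, for both exact and noisy
estimates. This paper gives a simpler proof of their guarantees.

Local search of this kind has been studied further. \citet{Jag} treats a variant
that may also delete products, and \citet{ML} combine local search with linear
approximations of the revenue. We have not been able to consult the proofs in
these two works, so our detailed comparisons are with FJS. We know of no earlier
simplification of the FJS argument for noisy revenues.

\medskip\noindent\textbf{Overview of the approach.}
An assortment that no addition or exchange improves is easily compared with any
assortment at least as large. The difficulty is the cap: a product that has been
exchanged out $b$ times is retired, and the search may need it later. FJS handle
this by constructing a piecewise linear, possibly discontinuous function from the
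run. They count its crossings with the line associated with each product, and
bound that count by the size of a set of nearly tied products.

We replace all of this by one observation. While the search is far from optimal,
\emph{if product $i$ enters and is later replaced by product $j$, then $i$ can
return only in the company of $j$}. Otherwise a single affine function would be
nonpositive, then positive, then nonpositive. Each removal of $i$ after the first
therefore gives it a new compulsory companion, and an assortment has room for
only $C$ products.

Several ingredients are not ours. Linearizing a ratio is classical
\citep{Din,Meg}, and the lines $h_i$ below are those of \citet{RSS}.
Propositions~\ref{prop:noise} and~\ref{prop:gain} are streamlined forms of the
noise estimate and the pairing argument of FJS, who also compare a greedy move
with its competitors and use line crossings to limit removals. Our contribution
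is the observation above (Lemma~\ref{lem:company}), together with the choice to
linearize at the \emph{estimated} revenues, which increase by the definition of
the algorithm. Everything we use is proved here.

\medskip\noindent\textbf{Guarantees for the algorithm.}
Suppose that the model is MNL and that the initial size $S$ is at most the size
of an optimal assortment. We obtain both theorems of FJS, with half their error
bound and with $b\ge C+1$ in place of their noise-dependent condition on $b$.
FJS omit the condition on $S$, but a two-product example shows that it is needed.
For arbitrary $S$, we prove the guarantee against every assortment whose size
lies between $S$ and $C$; these are the only sizes the algorithm can reach.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:alg} specifies the algorithm, Section~\ref{sec:results} states
the guarantees, and Section~\ref{sec:proofs} proves them.
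Section~\ref{sec:summary} concludes.

\section{Description of \GO}\label{sec:alg}

Assortments are subsets of $\{1,\dots,N\}$. The inputs are a capacity
$1\le C\le N$, an initial size $0\le S\le C$, an integer cap $b\ge1$, and a fixed
function $\Rt$ that estimates revenues.

The algorithm repeatedly calls the subroutine \AX. A call with input $M_0$ has
the size limit $L=|M_0|+1$. Within that call, the \emph{neighbors} of an
assortment $M$ are the assortments $A$ with
\begin{equation}\label{eq:nbr}
  |A\setminus M|\le 1 \qquad\text{and}\qquad |M|\le|A|\le L .
\end{equation}
They are $M$ itself, the \emph{exchanges} $M-i+j$ with $i\in M$ and $j\notin M$,
and, when $|M|<L$, the \emph{additions} $M+j$. In an exchange we say that $i$ is
\emph{exchanged out} for $j$.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\GO. For each assortment of size $S$ (a \emph{seed}), call \AX\ $C-S$ times,
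starting from the seed and passing the output of each call to the next. Among the
final assortments, return one with the largest $\Rt$.

\medskip
\AX. Start with $M=M_0$. A product is \emph{retired} once it has been exchanged
out $b$ times in this call. Repeat the following.
\begin{enumerate}
\item Among the neighbors of $M$ that contain no retired product, choose $A$ with
  the largest $\Rt(A)$.
\item If $\Rt(A)>\Rt(M)$, set $M\leftarrow A$. Otherwise return $M$.
\end{enumerate}
\end{minipage}}
\end{center}

Ties may be broken arbitrarily. Every call has $L\le C$. This is the algorithm as
FJS describe it in their text and use it in their proofs.\footnote{Their printed
pseudocode tests for improvement against the input of the call rather than the
current assortment, and does not remove the input's products from the pool of
entering products. We read both as misprints.}

\medskip\noindent\textbf{Running-time complexity.}
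A call makes at most $Nb$ exchanges and one addition, and each iteration examines
$O(NC)$ neighbors. So, as FJS observe, \GO\ evaluates $\Rt$ at most
$O(N^{S+2}C^2b)$ times.

\section{Theoretical guarantees for \GO}\label{sec:results}

From now on the choice model is MNL, with weights $w_i>0$ and prices $p_i>0$:
\[
  R(M)=\frac{\sum_{i\in M}p_iw_i}{w(M)},\qquad w(M)=1+\sum_{i\in M}w_i .
\]
Let $\Mopt$ be any maximizer of $R$ among assortments of size at most $C$, and
let $\Mhat$ be the output of \GO. We begin with exact revenues.

\begin{theorem}\label{thm:exact}
Under the MNL model, if $\Rt=R$, $S\le|\Mopt|$ and $b\ge C+1$, then $\Mhat$ is
optimal.
\end{theorem}

More generally, suppose that the estimates satisfy
\begin{equation}\label{eq:noise}
  (1-\eps(M))\,R(M)\le\Rt(M)\le R(M),\qquad 0\le\eps(M)<1 .
\end{equation}
As in FJS, put
\[
  \eps_{\max}=\max_{|M|\le C}\eps(M),\qquad
  W_C^{\max}=\max_{|M|\le C}w(M),\qquad
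  \delta=\max_{|M|\le C}\frac{w(M)\,\eps(M)}{1-\eps(M)},
\]
and
\[
  f(w,\eps_{\max})=\frac{W_C^{\max}}{w(\Mopt)}\cdot
  \frac{4C\eps_{\max}}{1-\eps_{\max}} .
\]

\begin{theorem}\label{thm:noisy}
Assume the MNL model and \eqref{eq:noise}. If $T$ is any assortment with
$S\le|T|\le C$, and $b\ge|T|+1$, then
\begin{equation}\label{eq:main}
  R(T)-R(\Mhat)\le\frac{2C\delta}{w(T)}\,R(\Mhat).
\end{equation}
In particular, if $S\le|\Mopt|$ and $b\ge|\Mopt|+1$ (for instance, $b\ge C+1$),
then
\begin{equation}\label{eq:relative}
  \frac{R(\Mopt)-R(\Mhat)}{R(\Mopt)}\le\frac12\,f(w,\eps_{\max}).
\end{equation}
\end{theorem}

Theorem~\ref{thm:exact} is the case $\eps\equiv0$. With $S=0$ and $b=C+1$, the
bound \eqref{eq:relative} costs $O(N^2C^3)$ evaluations, whatever the noise.

Theorem~2 of FJS asserts the bound $f(w,\eps_{\max})$ when
$b\ge\bar C(2\delta)+1$. Their quantity $\bar C(2\delta)$ is the largest size,
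over $u\ge0$, of the set formed by the (at most) $C$ products with the highest
positive values of $w_i(p_i-u)$ and all products nearly tied with the last of
these. Taking $0<u<\min_ip_i$ gives $\bar C(2\delta)\ge C$, so their condition on
$b$ implies ours. The same holds if their definition is read with $|\Mopt|$ in
place of $C$. Their quantity can be as large as $N$, for example when the
products are identical.

The condition $S\le|\Mopt|$ holds for $S\le1$, since $\Mopt$ is nonempty. It
cannot be dropped. Take $N=C=S=2$, $w_1=w_2=1$, $p_1=3$, $p_2=1$ and $\Rt=R$. The
algorithm makes no call and returns $\{1,2\}$, with revenue $4/3$, whereas
$R(\{1\})=3/2$. Since \eqref{eq:noise} holds here with arbitrarily small $\eps$,
both theorems of FJS fail if $S$ is unrestricted.

\section{Proofs of the main results}\label{sec:proofs}

Fix $T$ as in Theorem~\ref{thm:noisy}. For a number $u$, let
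$h_i(u)=w_i(p_i-u)$ and
\[
  G_u(A)=w(A)\,\bigl(R(A)-u\bigr)=\sum_{i\in A}h_i(u)-u .
\]
Thus adding $j$ changes $G_u$ by $h_j(u)$, and exchanging $i$ for $j$ changes it
by $h_j(u)-h_i(u)$. We first record what an estimate says about $G_u$.

\begin{proposition}\label{prop:noise}
Let $|A|\le C$. If $\Rt(A)\le u$, then $G_u(A)\le\delta u$. If $\Rt(A)=u$, then
also $G_u(A)\ge0$.
\end{proposition}

\begin{proof}
If $\Rt(A)\le u$, then \eqref{eq:noise} gives $u\ge0$ and
$R(A)-u\le u\,\eps(A)/(1-\eps(A))$. If $\Rt(A)=u$, it gives $R(A)-u\ge0$.
Multiply by $w(A)$.
\end{proof}

Call a number $u$ \emph{low} if $G_u(T)>2C\delta u$. Since $G_u(T)$ decreases in
$u$, every number below a low number is low. Within a call, a \emph{best
neighbor} of $M$ is one that maximizes $\Rt$ over all neighbors of $M$, including
those that contain retired products.

\begin{proposition}\label{prop:gain}
Let $M$ be visited in a call with size limit $L$, and suppose that
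\begin{equation}\label{eq:size}
  |M|=|T|\qquad\text{or}\qquad |M|<\min\{|T|,L\}.
\end{equation}
If $M'$ is a best neighbor of $M$ and $u=\Rt(M')$ is low, then
$G_u(M)<-\delta u$.
\end{proposition}

\begin{proof}
Match each product of $M\setminus T$ with a different product of $T\setminus M$.
Each pair defines an exchange, and each unmatched product of $T\setminus M$
defines an addition. By \eqref{eq:size}, this gives $m=|T\setminus M|\le C$
neighbors $A_1,\dots,A_m$ of $M$. The changes $G_u(A_k)-G_u(M)$ sum to
$G_u(T)-G_u(M)$. By Proposition~\ref{prop:noise}, $G_u\le\delta u$ on all
neighbors of $M$, including $M$ itself. So if $G_u(M)\ge-\delta u$, then
$|G_u(M)|\le\delta u$ and
\[
  G_u(T)=\sum_{k=1}^mG_u(A_k)-(m-1)\,G_u(M)
  \le\bigl(m+|m-1|\bigr)\,\delta u\le2C\delta u ,
\]
which is impossible because $u$ is low.
\end{proof}

A \emph{greedy path} is a sequence $M_0,\dots,M_n$, starting at the input of a
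call, in which each $M_t$ with $t\ge1$ is a best neighbor of $M_{t-1}$. Write
$u_t=\Rt(M_t)$, so that $u_0\le\dots\le u_n$.

\begin{lemma}\label{lem:company}
Suppose that step $s$ of a greedy path is an exchange $M_s=M_{s-1}-i+j$ with
\begin{equation}\label{eq:gain}
  h_j(u_s)-h_i(u_s)>\delta u_s ,
\end{equation}
and that $i$ was also exchanged out at an earlier step. Then every $M_t$ with
$t\ge s$ that contains $i$ also contains $j$.
\end{lemma}

We first derive the theorem and then prove the lemma.

\subsection{Proof of Theorem~\ref{thm:noisy}}

It is enough to show that $\hat u=\Rt(\Mhat)$ is not low. Indeed, since
$\hat u\le R(\Mhat)$, we then have
\[
  w(T)\bigl(R(T)-R(\Mhat)\bigr)\le G_{\hat u}(T)\le2C\delta\hat u
  \le2C\delta R(\Mhat),
\]
which is \eqref{eq:main}. For \eqref{eq:relative}, take $T=\Mopt$ and use
$R(\Mhat)\le R(\Mopt)$ and $\delta\le W_C^{\max}\eps_{\max}/(1-\eps_{\max})$.

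Suppose, then, that $\hat u$ is low. Every assortment that the algorithm visits,
seeds included, has estimate at most $\hat u$, so its estimate is low. Also, $T$
is not a seed, or Proposition~\ref{prop:noise} would give
$G_{\hat u}(T)\le\delta\hat u$. Hence $|T|>S$. Starting from any seed, consider
the first call that either makes no addition or returns an assortment of size
$|T|$. One of the first $|T|-S$ calls does so. This call has $L\le|T|$, and every
assortment it visits satisfies \eqref{eq:size}.

Let $M_0,\dots,M_{n-1}$, with $n\ge1$, be the longest initial part of this call's
trajectory that is a greedy path. Extend the path by a best neighbor $M_n$ of
$M_{n-1}$. The numbers $u_0,\dots,u_{n-1}$ are low. If $u_n=u_{n-1}$, then
Proposition~\ref{prop:gain} would give $G_{u_{n-1}}(M_{n-1})<0$, contrary to
Proposition~\ref{prop:noise}. So $u_n>u_{n-1}$, and yet the call does not move
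from $M_{n-1}$ to a best neighbor. Therefore $M_n$ contains a product $i$ that is
already retired.

This product was exchanged out at steps $s_1<\dots<s_b\le n-1$, say for
$j_1,\dots,j_b$. At each such step $s=s_k$, Propositions~\ref{prop:noise}
and~\ref{prop:gain} give
\[
  h_{j_k}(u_s)-h_i(u_s)=G_{u_s}(M_s)-G_{u_s}(M_{s-1})>\delta u_s .
\]
So Lemma~\ref{lem:company} applies to the steps $s_2,\dots,s_b$, and $M_n$
contains $j_2,\dots,j_b$ as well as $i$. These $b$ products are distinct: for
$2\le k<l\le b$, the assortment $M_{s_l-1}$ contains $i$, hence $j_k$, but not
$j_l$. Thus $b\le|M_n|\le L\le|T|$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:company}}

Let $\phi(u)=h_j(u)-h_i(u)-\delta u$. Call an index $t$ \emph{marked} if $M_t$
contains $i$ but not $j$.

We claim that $\phi(u_t)\le0$ whenever $t$ is marked and $t-1$ is not. In that
case $i\notin M_{t-1}$ or $j\in M_{t-1}$, so $A=M_t-i+j$ satisfies
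$|A\setminus M_{t-1}|\le|M_t\setminus M_{t-1}|\le1$. Since $|A|=|M_t|$, it is a
neighbor of $M_{t-1}$ by \eqref{eq:nbr}. Hence $\Rt(A)\le u_t$, and
Proposition~\ref{prop:noise} gives
\[
  h_j(u_t)-h_i(u_t)=G_{u_t}(A)-G_{u_t}(M_t)\le\delta u_t ,
\]
as claimed.

The index of the earlier exchange-out of $i$ is unmarked, while $s-1$ is marked.
So $\phi(u_r)\le0$ for some $r<s$. The index $s$ is unmarked, so if any later
index were marked, we would also have $\phi(u_t)\le0$ for some $t>s$. As $\phi$
is affine and $u_r\le u_s\le u_t$, this would force $\phi(u_s)\le0$, contrary to
\eqref{eq:gain}. \qed

\section{Summary and discussion}\label{sec:summary}

Under the MNL model, the analysis of \GO\ comes down to two facts. Far below the
revenue of the target assortment, a greedy exchange gains more than the noise can
account for. And two lines cross at most once, so a product that has entered and
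then lost such an exchange cannot return without the winner. The capacity then
limits the number of returns. Nearly tied products never have to be counted,
which is why the cap does not depend on the noise.

The condition $S\le|\Mopt|$ arises because the algorithm never shrinks an
assortment. It disappears if the seeds are taken to be all assortments of size
\emph{at most} $S$. Any $T$ with $|T|\le S$ is then a seed, and for larger $T$
the proof applies unchanged to a seed of size $S$.

\end{document}
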